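# PROXIES FOR NON-TARGET SHOCKS WITHOUT INVERTIBILITY: AN EXACT IDENTIFICATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Cavaliere and Fanelli (2024) identify the target shocks of an SVAR by instrumenting the other shocks. Their argument requires an invertible model with as many shocks as variables. We show that neither requirement is needed. Let $n$ variables be driven by $k<n$ target shocks without proxies and by $s$ non-target shocks with noisy proxies, so that there are $e=k+s-n\ge1$ more shocks than variables. In a state-space model with $d$ states, second moments identify the absolute impulse responses, up to the usual rotation, for almost all parameter values if and only if
$$d\ge 2e\qquad\text{and}\qquad (n-k)(d-e)>\tfrac12e(e+1).$$
Identification is global. It holds although no structural shock can be recovered from the past, present and future of the variables. With unrestricted dynamics, identification is generic if and only if $k<n$, whatever the total number of shocks. We also cover measurement error in all variables, and show that minimum distance estimation delivers standard inference.

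## 1. Introduction

External instruments, or proxies, are a leading source of identification in empirical macroeconomics (Mertens and Ravn, 2013; Stock and Watson, 2018). The proxy usually refers to the shock of interest. Building on Caldara and Kamps (2017), Angelini, Cavaliere and Fanelli (2024) [ACF] develop an *indirect* strategy, in which the *non-target* shocks are instrumented and the *target* shocks are found by elimination. They propose it as a way around weak proxies for the target shocks.

The indirect strategy depends on the SVAR. It finds the combinations of VAR innovations that are uncorrelated with the proxies and equates them with the target shocks. This is justified when there are as many shocks as variables and current and past data reveal them. News, measurement error and omitted shocks can all violate these conditions (Fernández-Villaverde *et al.*, 2007; Canova and Ferroni, 2022; Pagan and Robinson, 2022).

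The direct strategy survives such violations only in part. A valid proxy still identifies relative impulse responses (Stock and Watson, 2018). Absolute responses and variance decompositions, however, depend on the unknown noise in the proxy, and Plagborg-Møller and Wolf (2022) show that in general they are only interval-identified. They obtain point identification under further conditions, chiefly that the shock is *recoverable* from all leads and lags of the variables (Chahrour and Jurado, 2022). Forni, Gambetti and Ricco (2023) also use recoverability, and Miranda-Agrippino and Ricco (2023) use partial invertibility. When shocks outnumber variables, these conditions fail for almost all parameter values. Recent work on proxy-SVARs, such as Huang and Neri (2026) and Yang and Zha (2026), keeps the invertible model.

This paper shows that proxies for non-target shocks solve the problem. What matters is the number of shocks *without* a proxy, rather than the total number of shocks. The proxies reveal the dynamic shape of the non-target component but not its size. Once that component is removed at the correct size, the remaining spectral density has reduced rank at every frequency. We determine when the correct size is the only one with this property.

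Our main result, Proposition 2, is a necessary and sufficient condition for generic global identification in state-space models. It consists of two inequalities. One compares equations with unknowns. The other is not implied by any such count: it excludes a combination of shocks whose effects are a delayed copy of those of another combination. Proposition 3 gives a weaker requirement when each proxy loads on a single shock. Corollaries 1 and 2 extend the analysis to moving averages, measurement errors and unrestricted dynamics.

The closest mathematical precedent is the Ledermann (1937) bound in static factor analysis, under which Shapiro (1985) and Bekker and ten Berge (1997) prove generic local and global identification. For state-space models, Komunjer and Ng (2011) give local rank and order conditions, and Kocięcki and Kolasa (2023) compute the parameters equivalent to a given point. Recovering shock covariances when all responses are known is a linear problem that goes back to Mehra (1970). Here the target responses are unknown as well, and we know of no earlier exact bound. We use second moments only, unlike non-Gaussian approaches to non-invertibility such as Gouriéroux, Monfort and Renne (2020).

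Section 2 gives an example and Section 3 sets out the model. Section 4 contains the identification results, Section 5 treats estimation and Section 6 concludes. Auxiliary lemmas and proofs are in the Supplement.

## 2. Motivating example: a market with three shocks

Quantity $Y_{1,t}$ and price $Y_{2,t}$ respond to a demand shock, a supply shock and news about supply:
$$Y_{1,t}=\varepsilon^D_t+\varepsilon^S_t+\varepsilon^N_{t-1},\qquad Y_{2,t}=\varepsilon^D_t-\varepsilon^S_t-\varepsilon^N_t-\varepsilon^N_{t-1}.$$
The shocks are uncorrelated white noises with unit variance. Their transfer functions are $\theta=(1,1)'$, $\psi_S=(1,-1)'$ and $\psi_N=(z,-1-z)'$. The demand shock is the target.

A noisy proxy for the demand shock does not identify its size. The other two shocks generate a nonsingular spectral density, which can absorb any small multiple of $\theta\theta'$.

Suppose instead that there is one noisy proxy for each supply-side shock. The method of ACF does not apply, because the covariance matrix between the two VAR innovations and the two proxies is nonsingular. Nor is any shock recoverable.

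Still, the proxies identify $\psi_S$ and $\psi_N$ up to scale. An investigator who gets the scales wrong attributes to demand the spectral density
$$\theta\theta^*+\delta_S\psi_S\psi_S^*+\delta_N\psi_N\psi_N^*,\qquad |z|=1,$$
for some $(\delta_S,\delta_N)\ne0$, where $*$ denotes conjugate transposition. A single shock generates a singular spectral density. By the Cauchy–Binet formula, the determinant of this one is
$$4\delta_S+|1+2z|^2\delta_N+\delta_S\delta_N .$$
It vanishes on the whole unit circle only if $\delta_N=\delta_S=0$. The demand component is therefore identified, including its size, with no assumption on its dynamics.

## 3. Model and assumptions

We consider the structural moving average model
$$Y_t=\Theta_1(L)\varepsilon_{1,t}+\Theta_2(L)\varepsilon_{2,t},\qquad w_t=\Lambda\varepsilon_{2,t}+\omega_t. \tag{1}$$
The vector $Y_t$ has $n$ elements, $\varepsilon_{1,t}$ collects $k\ge1$ target shocks, and $w_t$ collects proxies for the $s\ge1$ non-target shocks $\varepsilon_{2,t}$. The filter $\Theta=(\Theta_1,\Theta_2)$ is one-sided, with absolutely summable real coefficients. We set
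$$r:=n-k,\qquad e:=k+s-n,$$
and take $e\ge0$. Formally, "target" just means "without a proxy". A shock of interest that has its own proxy belongs to $\varepsilon_{2,t}$, so the joint use of direct and indirect proxies is covered.

**Assumption 1 (Shocks).** *The process $\varepsilon_t=(\varepsilon_{1,t}',\varepsilon_{2,t}')'$ is white noise with identity covariance matrix.*

**Assumption 2 (Proxies).** *The $s\times s$ matrix $\Lambda$ is nonsingular. The error $\omega_t$ is white noise with positive definite covariance matrix $\Sigma_\omega$, and is uncorrelated with $\varepsilon_t$ at all leads and lags.*

The second moments of the data are $\Theta\Theta^*$, $\Theta_2\Lambda'$ and $\Sigma_w=\Lambda\Lambda'+\Sigma_\omega$. A *competitor* is a model of the form (1) that satisfies Assumptions 1–2, has $s$ non-target shocks and at most $k$ target shocks, and produces the same second moments. Its coefficients need only be square summable. We mark its parameters with a tilde.

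We call the model *identified* if every competitor has $\tilde\Lambda\tilde\Lambda'=\Lambda\Lambda'$, and we call $\Theta_1\Theta_1^*$ the *target spectrum*. The next condition links the target spectrum to the target responses.

**Assumption 3 (Timing of the target shocks).** *The vector $\varepsilon_{1,t}$ lies in the closed linear span of $\{Y_\tau,\varepsilon_{2,\tau}:\tau\le t\}$.*

This is much weaker than invertibility, since it conditions on the unobserved non-target shocks. It holds if $\Theta_1(z)$ has rank $k$ for all $|z|\le1$. With one target shock, this means that the $n$ responses have no common root in the unit disk. For $k<n$ the rank condition is generic (Anderson and Deistler, 2008; see Lemma S.1).

Call a real symmetric $s\times s$ matrix $\Delta$ *admissible* if
$$\Theta_1\Theta_1^*+\Theta_2\Delta\Theta_2^* \tag{2}$$
is positive semidefinite and has rank at most $k$ at every point of the unit circle.

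**Proposition 1 (Observational equivalence).** *Let Assumptions 1–2 hold.*

*(i) For every competitor, $\Delta:=I-\Lambda'(\tilde\Lambda\tilde\Lambda')^{-1}\Lambda$ is admissible, and its target spectrum is (2). Conversely, if $\Theta$ is rational, every admissible $\Delta$ with $\Delta\prec I$ and $\Lambda(I-\Delta)^{-1}\Lambda'\prec\Sigma_w$ arises from a competitor satisfying Assumption 3.*

*(ii) If $\Delta=0$, then $\tilde\Theta_2=\Theta_2Q_2$ and $\tilde\Lambda=\Lambda Q_2$ for an orthogonal matrix $Q_2$. If both models also satisfy Assumption 3, then $\tilde\Theta_1=\Theta_1Q_1$ for an orthogonal matrix $Q_1$.*

Identification and Assumption 3 thus deliver the absolute responses up to rotation within each group of shocks. They also deliver the forecast variance share of each group. For $k=1$ only a sign remains undetermined in the target responses. For $k>1$ the rotation is fixed by further restrictions, as in ACF.

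## 4. Identification

### 4.1 The exact bound

Let $Y_t$ have the state-space form used for linearized equilibrium models,
$$x_{t+1}=Fx_t+G\varepsilon_t,\qquad Y_t=Hx_t+B\varepsilon_t,\qquad Z:=\begin{pmatrix}F&G\\H&B\end{pmatrix}, \tag{3}$$
where $x_t$ has $d\ge0$ elements and $F$ is stable. Then $\Theta(z)=B+zH(I-zF)^{-1}G$. "Almost every $Z$" refers to Lebesgue measure. Competitors are not required to have the form (3), so the investigator need not know $d$. Define
$$\bar m:=rd+\tfrac12r(r+1),\qquad \kappa:=\bar m-\tfrac12s(s+1)=r(d-e)-\tfrac12e(e+1).$$

**Proposition 2 (Exact identification bound).** *Consider (1) and (3) under Assumptions 1–2, with $k<n$ and any given $\Lambda$ and $\Sigma_\omega$.*

*(i) If $e=0$, or if $d\ge2e$ and $\kappa>0$, then for almost every $Z$ the model is identified and satisfies Assumption 3. Moreover, $\tilde\Theta_1=\Theta_1Q_1$ with $Q_1$ orthogonal for every competitor that satisfies Assumption 3 or has at most $d$ states.*

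*(ii) If $e\ge1$, $d\ge2e$ and $\kappa=0$, then for almost every $Z$ the competitors have finitely many target spectra. On a nonempty open set of $Z$ they have more than one.*

*(iii) If $d<2e$ or $\kappa<0$, then for almost every $Z$ the competitors have a continuum of target spectra.*

Table 1 evaluates the bound. For example, take four variables and seven shocks, six of which have proxies. Six states then suffice to identify the responses to the seventh shock.

| | $e=1$ | $e=2$ | $e=3$ | $e=4$ | $e=5$ | $e=6$ |
|---|---|---|---|---|---|---|
| $r=1$ | 3 | 6 | 10 | 15 | 21 | 28 |
| $r=2$ | 2 | 4 | 7 | 10 | 13 | 17 |
| $r=3$ | 2 | 4 | 6 | 8 | 11 | 14 |
| $r=4$ | 2 | 4 | 6 | 8 | 10 | 12 |

*Table 1: Smallest number of states for which almost every model is identified.*

Some remarks are in order.

(i) The rank restriction on (2) amounts to $\bar m$ equations in the $\frac12s(s+1)$ elements of $\Delta$, so $\kappa$ is the surplus of equations. Each state adds $r$ equations. Without dynamics only $e=0$ is possible, which is the square case of ACF.

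(ii) A surplus of equations is not enough. If $1\le d<2e$, there are vectors $\alpha,\beta$ with $\Theta(z)\alpha=z\Theta(z)\beta\neq0$. Second moments cannot separate the variances of these two combinations of shocks. For instance, $(n,k,s,d)=(5,1,6,3)$ gives $\kappa=1$, yet the model is not even locally identified.

(iii) For $e=0$ the shocks are generically recoverable, and the scale is identified for the reason given by Plagborg-Møller and Wolf (2022). The new case is $e\ge1$. Shock $j$ is recoverable only if the $j$-th unit vector lies in the row space of $\Theta(z)$ almost everywhere on the circle. By analytic continuation, appending that vector to $B$ must then leave the rank at most $n$. For $e\ge1$ this fails for every $j$ and almost every $B$.

(iv) The number $k$ is a maintained restriction. It replaces the SVAR restriction that there are exactly $n$ shocks. Under part (i), $k$ is also the smallest number of unproxied shocks compatible with the data.

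(v) A tightly parameterized model may lie in the exceptional null set. It can then be examined through Proposition 1, as in Section 2.

### 4.2 One proxy for each shock

Each proxy is often assigned to one named shock. Then $\Lambda$ is diagonal and only $s$ scales are unknown.

**Proposition 3 (Diagonal loadings).** *In the setting of Proposition 2, require $\Lambda$ to be diagonal in the model and in its competitors.*

*(i) If $s<\bar m$, the model is identified for almost every $Z$.*

*(ii) If $s>\bar m$, then for almost every $Z$ the competitors have a continuum of target spectra.*

For given $r$, the permissible number of proxied shocks now grows linearly in $d$, rather than like $\sqrt d$. We make no claim for $s=\bar m$.

### 4.3 Moving averages, measurement errors and unrestricted dynamics

**Corollary 1 (Moving averages and measurement errors).**

*(i) Let $\Theta$ be a polynomial of degree $q$. If the condition of Proposition 2(i), or of Proposition 3(i), holds with $d=nq$, the corresponding model is identified for almost all coefficients.*

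*(ii) Let $Y_t$ in (3) be observed with an additive white noise error, uncorrelated with $(\varepsilon_t,\omega_t)$ at all leads and lags, and allow such an error in competitors too. If the condition of Proposition 2(i) holds with $s+n$ in place of $s$, then $\Lambda\Lambda'$, the error covariance matrix and the target spectrum are identified for almost every $Z$. If $\Lambda$ and the error covariance matrix are both restricted to be diagonal, $s+n<\bar m$ suffices.*

Formally setting $d=s=0$ in the last condition gives $n<\frac12r(r+1)$, which is the Ledermann bound.

**Corollary 2 (Unrestricted dynamics).** *Fix $n,k,s$, and give the coefficients of $\Theta$ the $\ell^1$ norm.*

*(i) If $k<n$, the model is identified and satisfies Assumption 3 on an open dense set.*

*(ii) If $k\ge n$, the competitors have a continuum of target spectra on an open dense set.*

Part (ii) is the indeterminacy described by Plagborg-Møller and Wolf (2022). Part (i) shows that it disappears as soon as fewer than $n$ shocks lack a proxy. With $e$ excess shocks, $e+1$ proxies are therefore necessary and sufficient for generic identification. It does not matter whether the shock of interest is among those proxied.

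## 5. Minimum distance estimation

Let $\vartheta=(Z,\Lambda,\Sigma_\omega)$. Let $\mu(\vartheta)$ collect the distinct elements of $\Sigma_w$, $E(Y_{t+h}Y_t')$ and $E(Y_{t+h}w_t')$ for $0\le h\le2d$, and let $\hat\mu_T$ be its sample analog. Define
$$\hat\vartheta_T\in\arg\min_{\vartheta\in\mathcal P}\,(\hat\mu_T-\mu(\vartheta))'\hat W(\hat\mu_T-\mu(\vartheta)).$$
Here $\mathcal P$ is a compact set on which $F$ is stable, Assumption 2 holds and $\Theta_1$ has rank $k$ on the closed unit disk.

Let $\gamma(\vartheta)$ be invariant to changes of the state basis and to the rotations in Proposition 1(ii). Examples are variance shares and recursively normalized target responses.

**Proposition 4 (Asymptotic normality).** *Under the conditions of Proposition 2(i) or 3(i), the following holds for almost every $\vartheta_0$ interior to $\mathcal P$. Suppose that $\gamma$ is smooth near $\vartheta_0$, that $\hat W\to_pW\succ0$, and that $T^{1/2}(\hat\mu_T-\mu(\vartheta_0))\to_dN(0,V)$. Then*
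$$T^{1/2}\big(\gamma(\hat\vartheta_T)-\gamma(\vartheta_0)\big)\to_dN(0,\Xi V\Xi'),\qquad \Xi=\dot\gamma(\dot\mu'W\dot\mu)^+\dot\mu'W,$$
*where dots denote Jacobians at $\vartheta_0$ and $+$ denotes the Moore–Penrose inverse.*

The condition on $\hat\mu_T$ holds, for example, when $(\varepsilon_t,\omega_t)$ is i.i.d. with finite fourth moments. Once identification is established, the proof follows Shapiro's (1986) treatment of overparameterized models.

## 6. Conclusions

Proxies for non-target shocks were proposed as a substitute for weak proxies for the target shocks. They also identify something that a noisy proxy for the shock of interest, on its own, generically cannot: the size of that shock when shocks outnumber variables. We have found exactly how many states this requires.

Our results assume strong proxies and a known number of unproxied shocks. We have not treated inference when the non-target proxies are themselves weak. The equality case of Proposition 3 remains open, as does the exact bound under measurement error.

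---

# SUPPLEMENT

## S.1 Notation

We write $\mathrm{Sym}_j$ for the real symmetric matrices of order $j$, and $\binom x2=x(x-1)/2$ for any integer $x$. Partition $Z=(Z_0,Z_1,Z_2)$ into blocks of $d$, $k$ and $s$ columns, and let $D$ be the number of entries of $Z$. Put $K=(I_d,0_{d\times n})'$ and $\Phi(z)=(zH(I-zF)^{-1},I_n)$. Then
$$\Theta_1=\Phi Z_1,\qquad\Theta_2=\Phi Z_2,\qquad \Phi K=z\,\Phi Z_0. \tag{S.1}$$

For $P\in\mathrm{Sym}_d$ and $\Delta\in\mathrm{Sym}_s$ define
$$\mathcal A(P)=Z_0PZ_0'-KPK',\qquad N(P,\Delta)=\mathcal A(P)+Z_1Z_1'+Z_2\Delta Z_2'.$$
We call $(P,\Delta)$ a *solution* for $Z$ if $N(P,\Delta)$ is positive semidefinite of rank at most $k$. We call $Z$ *regular* if $\operatorname{rank}Z=d+n$ and $\operatorname{rank}(Z_1,Z_2)=k+s$. These definitions apply to every real $Z$, stable or not, and also when $k=0$.

We use the following facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapters 2 and 9).

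- Projections of semialgebraic sets are semialgebraic.
- A set of less than full dimension has null closure, and a set of full dimension has interior points.
- If all fibers of a semialgebraic surjection have dimension at most (at least) $f$, the dimension of its domain is at most (at least) that of its image plus $f$.
- A semialgebraic surjection onto an open set has a smooth section on some nonempty open subset.

We also use the fact that a rational spectral density of rank $j$ almost everywhere belongs to a purely nondeterministic process with $j$ orthonormal innovations (Rozanov, 1967, Chapter I, Section 10).

## S.2 Auxiliary lemmas

Lemmas S.1 and S.2 are standard in realization theory (Anderson and Deistler, 2008; Lindquist and Picci, 2015), and we prove them for completeness. Lemma S.4 is the main step.

**Lemma S.1.** *Let $k<n$. For almost every $Z$ with $F$ stable, $(Z_0,Z_2)$ is a minimal realization of $\Theta_2$, and $\Theta_1(z)$ has rank $k$ for all $|z|\le1$.*

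**Lemma S.2.** *Let $F$ be stable and $(F,H)$ observable.*

*(i) For $X\in\mathrm{Sym}_{d+n}$, $\Phi X\Phi^*$ vanishes on the unit circle if and only if $X=\mathcal A(P)$ for some $P$. The space $\mathcal S$ of functions $\Phi X\Phi^*$ has dimension $nd+\binom{n+1}2$.*

*(ii) $\Delta$ is admissible if and only if $(P,\Delta)$ is a solution for some $P$.*

**Lemma S.3.** *Let $J\in\mathrm{Sym}_{p+g}$ be nonsingular, and let $C\in\mathrm{Sym}_{\bar n}$ have rank $p$. The set of $\bar n\times(p+g)$ matrices $X$ of rank $p+a$ with $XJX'=C$ is empty unless $0\le a\le\min(g/2,\bar n-p)$. Its codimension is at least*
$$p\bar n-\binom p2+(g-a)(\bar n-p-a)+\binom{a+1}2.$$

**Lemma S.4.** *Let $k\ge0$, $r\ge1$, $e\ge0$, $d\ge2e$ and $\kappa\ge0$. Let $\mathcal I$ be the set of triples $(Z,P,\Delta)$ with $Z$ regular and $(P,\Delta)$ a nonzero solution.*

*(i) $\dim\mathcal I\le D$.*

*(ii) If $e=0$, or $\kappa>0$, or $k=0$, then almost every $Z$ has no nonzero solution.*

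**Lemma S.5.** *Let $1\le k<n$ and $e\ge1$. Suppose that $d\ge2(e-1)$ and $r(d-e+1)\ge\binom e2$. Then $\Delta\mapsto\Theta_2\Delta\Theta_2^*$ is injective on $\mathrm{Sym}_s$ for almost every $Z$ with $F$ stable.*

**Lemma S.6.** *Let $k<n$ and $s<\bar m$. Almost every $Z$ has no solution with $\Delta$ diagonal and nonzero.*

## S.3 Proofs

### S.3.1 Proof of Lemma S.1

Observability and controllability fail only on proper algebraic subsets.

For the second claim, allow $Z$ and $z$ to be complex, with $I-zF$ invertible. Since $B$ is free, the condition $\operatorname{rank}\Theta_1(z)<k$ has complex codimension $r+1\ge2$ in the space of pairs $(Z,z)$. Its projection on $Z$ therefore lies in a proper algebraic subset, whose real points form a null set. ∎

### S.3.2 Proof of Lemma S.2

(i) By (S.1), $\Phi\mathcal A(P)\Phi^*=0$ on the circle. The leading $d\times d$ block of $\mathcal A(P)$ is $FPF'-P$, which is a bijective function of $P$ because $F$ is stable. After subtracting a suitable $\mathcal A(P)$, we may thus assume $X_{11}=0$.

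The Fourier coefficients of $\Phi X\Phi^*$ are then $X_{22}$ at lag zero and $HF^{h-1}X_{12}$ at lag $h\ge1$. By observability they all vanish only if $X=0$. It follows that $\dim\mathcal S=\binom{d+n+1}2-\binom{d+1}2=nd+\binom{n+1}2$.

(ii) The function (2) equals $\Phi N(P,\Delta)\Phi^*$ for every $P$, which proves sufficiency.

Conversely, let $\Delta$ be admissible. Let $\bar Y_t=\sum_{h\ge0}W_h\eta_{t-h}$ be the Wold representation of a process with spectrum (2), where $\eta_t$ is orthonormal and has at most $k$ elements. By the proof of (i), for each $j\ge0$ the columns of the sequence $(E[\bar Y_{t+h}\bar Y_{t-j}'])_{h\ge1}$ belong to the finite-dimensional space $\{(HF^{h-1}x)_{h\ge1}:x\in\mathbb R^d\}$.

The vector $\eta_t$ is a mean-square limit of linear combinations of the $\bar Y_{t-j}$. Hence $W_h=E[\bar Y_{t+h}\eta_t']=HF^{h-1}\tilde G$ for some $\tilde G$ and all $h\ge1$. With $M=(\tilde G',W_0')'$, the function (2) equals $\Phi MM'\Phi^*$. By (i), $N(P,\Delta)=MM'$ for some $P$. ∎

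### S.3.3 Proof of Lemma S.3

After an invertible row operation, we may take $C=\operatorname{diag}(C_1,0)$ with $C_1$ nonsingular of order $p$. The map $X\mapsto XJX'$ is a submersion at every matrix of full row rank. The first $p$ rows of $X$ are linearly independent, so they range over a set of dimension at most $p(p+g)-\binom{p+1}2$.

The $J$-orthogonal complement of these rows has dimension $g$, is complementary to their span, and carries a nondegenerate form. The other $\bar n-p$ rows span an $a$-dimensional subspace of this complement on which the form vanishes. Hence $2a\le g$ and $a\le\bar n-p$.

By the submersion property again, such subspaces form a set of dimension at most $a(g-a)-\binom{a+1}2$. Choosing the rows within the subspace adds $a(\bar n-p)$ dimensions. Subtracting the three contributions from $\bar n(p+g)$ gives the result. ∎

### S.3.4 Proof of Lemma S.4

*Step 1: stratification.* Fix $p=\operatorname{rank}P$, $b=\operatorname{rank}\Delta$ and $j=\operatorname{rank}N(P,\Delta)\le k$. Write
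$$P=U_0J_0U_0',\qquad\Delta=U_2J_2U_2',\qquad N(P,\Delta)=MM',$$
where $U_0$, $U_2$ and $M$ have full column rank and $J_0,J_2$ are diagonal with entries $\pm1$. The last equation reads
$$XJX'=KPK',\qquad X=(Z_0U_0,\;Z_1,\;Z_2U_2,\;M),\qquad J=\operatorname{diag}(J_0,I_k,J_2,-I_j).$$
Define integers $\rho$ and $m$ by $\operatorname{rank}X=p+k+\rho$ and $m=b-\rho$, where $\rho$ may be negative. These do not depend on the factorizations chosen. The values of $(p,b,j,\rho)$ divide $\mathcal I$ into finitely many semialgebraic strata.

*Step 2: dimension of a stratum.* For fixed $(P,\Delta)$, the map $(Z,M)\mapsto X$ is linear and onto. We can therefore apply Lemma S.3 with $\bar n=d+n$, $g=k+b+j$ and $a=k+\rho$.

The matrices $P$ and $\Delta$ range over sets of dimensions $pd-\binom p2$ and $bs-\binom b2$. The matrix $M$ has $j(d+n)$ entries, and the factors $M$ of a given $N(P,\Delta)$ form a set of dimension $\binom j2$. The stratum thus has dimension at most $D-c$, where
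$$c=pn+(j+m)(d+r-p-\rho)+\binom{k+\rho+1}2-j(d+n)+\binom j2-bs+\binom b2 .$$
Substituting $n=k+r$, $s=r+e$ and $b=m+\rho$ gives
$$c=c_0+(k-j)(p+\rho)+\binom{k-j+1}2,\qquad c_0:=pr+m(d-e-p)+\binom m2-\rho(s-\rho).$$

*Step 3: constraints.* On a nonempty stratum, $p\le d$ and $0\le m+\rho\le s$. In addition,
$$\rho\le m,\qquad \rho-r\le d-p,\qquad m\le p,\qquad m\le e. \tag{S.2}$$
The first two inequalities follow from $2a\le g$ and $a\le\bar n-p$. The third holds because $(Z_1,Z_2U_2)$ has rank $k+b$, by regularity. For the fourth, Sylvester's inequality applied to $Z\operatorname{diag}(U_0,I_k,U_2)$ gives $\operatorname{rank}X\ge n+p+b-s$.

It follows that $m\ge0$ and $p+\rho\ge0$. In particular, $c\ge c_0$.

*Step 4: the sign of $c_0$.* There are three cases.

(a) If $m=0$, then $\rho=b=0$. Since $(P,\Delta)\ne0$, we have $p\ge1$ and $c_0=pr>0$.

(b) If $1\le m\le r$, rearranging gives
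$$c_0=m(d-2e)+\binom m2+(p-m)(r-m)+(m-\rho)(s-m-\rho), \tag{S.3}$$
and every term is nonnegative.

(c) If $m>r$, put $i=e-m\ge0$ and $l=\rho-r$. Rearranging gives
$$c_0=\kappa+\binom{i+1}2+(d-p)(m-r)-l(e-\rho).$$
Since $\rho\le m\le e$, this is at least $\kappa$ when $l\le0$. When $l>0$, (S.2) gives $d-p\ge l$, so
$$c_0\ge\kappa+\binom{i+1}2-l(i-l)\ge\kappa+\binom{i+1}2-\frac{i^2}4\ge\kappa .$$

Thus $c_0\ge0$ in all cases, which proves (i).

*Step 5: proof of (ii).* Almost every $Z$ is regular, because $0\le e\le d$. It suffices to show that each stratum projects to a null set of $Z$. This is immediate when $c_0>0$.

If $e=0$, only case (a) occurs. If $k=0$, the solutions for a given $Z$ form a linear space. The nonempty fibers of $\mathcal I$ then have positive dimension, and (i) shows that its projection has dimension less than $D$.

Finally, let $\kappa>0$. Then $c_0=0$ is possible only in case (b), where $s=r+e\ge2$. By (S.3) it requires
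$$m=\rho=1,\qquad d=2e,\qquad (p-1)(r-1)=0 .$$
If $r=1$, then $\kappa=e-\binom{e+1}2\le0$, which is excluded. So $p=1$ and $\operatorname{rank}X=k+2=\operatorname{rank}(Z_1,Z_2U_2)$.

The column space of $X$ therefore lies in $\mathcal C:=\operatorname{col}(Z_1,Z_2)$. It contains $Z_0U_0$, and it contains $KU_0$ because $XJX'=KPK'$. Hence the map
$$v\mapsto(Kv,\;Z_0v)\ \bmod\ \mathcal C\times\mathcal C$$
is not injective.

The quotient $\mathbb R^{d+n}/\mathcal C$ has dimension $d-e=e$, so this map acts between spaces of dimension $2e$. Its singularity is a polynomial condition on $Z$, and the condition is not always satisfied. To see this, choose $\mathcal C$ so that $K$ maps onto the quotient, and choose $Z_0$ to map the $e$-dimensional kernel isomorphically onto the quotient. This stratum too projects to a null set. ∎

### S.3.5 Proof of Lemma S.5

If $s\le n$, then for almost every $Z$ the matrix $\Theta_2(z)$ has full column rank at all but finitely many $z$, and the claim follows.

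Otherwise, apply Lemma S.4(ii) to $(Z_0,Z_2)$, with $(0,n,e-k)$ in place of $(k,r,e)$. Its hypotheses hold because $e-k\le e-1$ and $n\ge r$. So for almost every $Z$, the equation $\mathcal A(P)+Z_2\Delta Z_2'=0$ forces $\Delta=0$. Lemma S.2(i) completes the proof. ∎

### S.3.6 Proof of Lemma S.6

We compare tangent spaces at two equivalent points, an idea familiar from rigidity theory (Connelly, 2005).

Let $\zeta_1,\dots,\zeta_s$ be the columns of $Z_2$. For a matrix $M$ with $d+n$ rows, let $\mathcal T(M)=\{MV'+VM'\}$, where $V$ ranges over matrices of the same size. If $M$ has $k$ columns, then $\dim\mathcal T(M)\le k(d+n)-\binom k2$. Consequently,
$$\operatorname{codim}\big(\operatorname{im}\mathcal A+\mathcal T(M)\big)\ge\bar m\quad\text{in }\mathrm{Sym}_{d+n}. \tag{S.4}$$
For $M=Z_1$, equality holds at $Z_0=0$, $Z_1=(0,I_k)'$, and hence for almost every $Z$.

Fix $j$. Since rank-one matrices span $\mathrm{Sym}_{d+n}$, for almost every $Z$ the space
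$$\mathcal L=\operatorname{im}\mathcal A+\mathcal T(Z_1)+\operatorname{span}\{\zeta_i\zeta_i':i\ne j\}$$
has codimension $\bar m-s+1\ge2$. Take linearly independent symmetric matrices $W_1,W_2$ orthogonal to $\mathcal L$.

If $W_1\zeta$ and $W_2\zeta$ were linearly dependent for every $\zeta$, the two matrices would be proportional or would share a one-dimensional range. By symmetry, the second possibility also makes them proportional. Therefore $W_1\zeta_j$ and $W_2\zeta_j$ are independent for almost every $\zeta_j$, and
$$\operatorname{codim}\big(\mathcal L+\mathcal T(\zeta_j)\big)\le\bar m-s-1 . \tag{S.5}$$

Suppose that solutions with $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_s)$ and $\delta_j\ne0$ exist on a set of positive measure. On some open set we can then choose $P$, $\Delta$ and a $k$-column matrix $M$ as smooth functions of $Z$, with $N(P,\Delta)=MM'$ and $\delta_j\ne0$. Differentiating this identity with respect to $Z_1$ and $\zeta_j$ gives
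$$\mathcal L+\mathcal T(\zeta_j)\subseteq\operatorname{im}\mathcal A+\mathcal T(M)+\operatorname{span}\{\zeta_i\zeta_i':1\le i\le s\}.$$
By (S.4), the right side has codimension at least $\bar m-s$. This contradicts (S.5). ∎

### S.3.7 Proof of Proposition 1

(i) The equality $\tilde\Theta_2\tilde\Lambda'=\Theta_2\Lambda'$ gives $\tilde\Theta_2\tilde\Theta_2^*=\Theta_2(I-\Delta)\Theta_2^*$. Since $\tilde\Theta\tilde\Theta^*=\Theta\Theta^*$, the function (2) equals $\tilde\Theta_1\tilde\Theta_1^*$ almost everywhere. By continuity, $\Delta$ is admissible.

For the converse, take
$$\tilde\Lambda=\Lambda(I-\Delta)^{-1/2},\qquad\tilde\Theta_2=\Theta_2(I-\Delta)^{1/2},\qquad\tilde\Sigma_\omega=\Sigma_w-\tilde\Lambda\tilde\Lambda',$$
and let $\tilde\Theta_1$ be the Wold factor of (2). The two inequalities in the statement hold for all sufficiently small $\Delta$, and $\tilde\Lambda$ is diagonal whenever $\Lambda$ and $\Delta$ are.

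(ii) The matrix $Q_2=\Lambda^{-1}\tilde\Lambda$ is orthogonal, and $\tilde\Theta_2=\Theta_2Q_2$. Assumption 3 says that $\varepsilon_{1,t}$ is an orthonormal basis of the innovation space of $\Theta_1(L)\varepsilon_{1,t}$. The last claim is then the uniqueness of the Wold representation. ∎

### S.3.8 Proof of Proposition 2

Statements about almost every $Z$ are understood to exclude the null set of Lemma S.1.

**Part (i).** By Lemmas S.2(ii) and S.4(ii), for almost every $Z$ the only admissible matrix is $\Delta=0$. Proposition 1 gives all claims except the one about competitors with at most $d$ states.

Such a competitor realizes $\Theta_2Q_2$. By minimality, it has the same $(F,H)$ after a change of state basis. Thus $\tilde\Theta_1=\Phi M$ for some $M$ with at most $k$ columns, and $N(P,0)=MM'$ for some $P$ by Lemma S.2(i). Lemma S.4(ii) gives $P=0$. Hence $MM'=Z_1Z_1'$ and $M=Z_1Q_1$.

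**Part (ii).** By Lemma S.4(i), almost every $Z$ has finitely many solutions. We construct an open set of non-uniqueness in three steps. Note that $\kappa=0$ and $d\ge2e$ imply $e\ge2r-1\ge r$.

*Step 1: a system with $r$ variables.* Let $\bar Z=(\bar Z_0,\bar Z_2)$ be a $(d+r)\times(d+s)$ matrix, with $\bar D$ entries. Let $\bar K=(I_d,0_{d\times r})'$, and define the linear map
$$\mathcal B_{\bar Z}(P,\Delta)=\bar Z_0P\bar Z_0'-\bar KP\bar K'+\bar Z_2\Delta\bar Z_2' .$$
Since $\kappa=0$, its domain has the same dimension as $\mathrm{Sym}_{d+r}$. Consider the set $\mathcal M$ of $(\bar Z,\bar M,P,\Delta)$, with $\bar M$ of size $(d+r)\times k$, such that $\mathcal B_{\bar Z}(P,\Delta)=\bar M\bar M'$.

To obtain a point of $\mathcal M$, define a $d\times e$ matrix $G^\circ$ and a nilpotent $d\times d$ matrix $F^\circ$ by $(G^\circ,F^\circ)=(I_d,0_{d\times e})$. Let $H^\circ=(0,I_r)$, and take
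$$\bar Z=\begin{pmatrix}F^\circ&0&G^\circ\\H^\circ&I_r&0\end{pmatrix},\qquad\bar M=0,\qquad P=-I_d,\qquad\Delta=\operatorname{diag}(I_r,-I_e).$$
The equation holds because $F^\circ F^{\circ\prime}+G^\circ G^{\circ\prime}=I_d$, $F^\circ H^{\circ\prime}=0$ and $H^\circ H^{\circ\prime}=I_r$.

At this point $\bar Z$ is regular, as a system with no target shocks, and $J=\operatorname{diag}(P,\Delta,-I_k)$ is nonsingular. By the submersion property, $\mathcal M$ is locally a manifold of dimension $\bar D+k(d+r)$.

By Lemma S.4(i) with no target shocks, the regular $\bar Z$ for which $\mathcal B_{\bar Z}$ has nullity $f\ge1$ form a set of dimension at most $\bar D-f$. Given such a $\bar Z$, the matrix $\bar M\bar M'$ must lie in a proper subspace, which is a nontrivial polynomial condition on $\bar M$. Given $\bar M$ as well, $(P,\Delta)$ ranges over $f$ dimensions.

These points therefore form a set of dimension at most $\bar D+k(d+r)-1$. Arbitrarily near the initial point, we can thus choose a point of $\mathcal M$ at which $\mathcal B_{\bar Z}$ is bijective. There $F$ is still stable and $\Delta\ne0$.

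*Step 2: adding $k$ variables.* At the initial point, $\nu=(0,0,I_k)$ satisfies
$$\nu J(\bar Z,\bar M)'=0,\qquad\nu J\nu'=-I_k .$$
The $J$-orthogonal complement of the rows of $(\bar Z,\bar M)$ varies continuously, so such a $\nu$ also exists at the point chosen in Step 1. Append its rows below $(\bar Z_0,\bar Z_2,\bar M)$ to obtain $(Z_0,Z_2,M)$, and put $Z_1=(0,I_k)'$. Then
$$N(P,\Delta)=MM'. \tag{S.6}$$

*Step 3: perturbation.* The derivative of $N$ with respect to $(Z_1,P,\Delta)$ is onto $\mathrm{Sym}_{d+n}$. Indeed, variations of $Z_1$ give all matrices whose leading block of order $d+r$ is zero, and $\mathcal B_{\bar Z}$ is onto that block.

By the implicit function theorem, for all $(Z_0,Z_2,M)$ in an open set, (S.6) can be solved for $(Z_1,P,\Delta)$ with $\Delta$ bounded and nonzero. For the model with system matrix $(Z_0,M,\tau Z_2)$, the matrix $-\Delta/\tau^2$ is admissible, because the corresponding function (2) equals $\Phi Z_1Z_1'\Phi^*$.

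For a fixed large $\tau$, Proposition 1(i) provides a competitor. By Lemma S.5, its target spectrum differs from the true one outside a closed null set.

**Part (iii).** A matrix that is admissible for a subset of the columns of $\Theta_2$ stays admissible when padded with zeros. We may therefore delete columns until $e$ is the smallest integer for which $d<2e$ or $\kappa<0$. Then $e\ge1$ and Lemma S.5 applies. It remains to find a continuum of admissible matrices in every neighborhood of zero.

*Case $\kappa<0$.* For fixed $(Z_0,Z_2)$, consider the map
$$(M,\Delta)\mapsto\Phi(MM'-Z_2\Delta Z_2')\Phi^*\in\mathcal S,$$
where $M$ has $k$ columns. Its derivative does not depend on $\Delta$, and has locally constant rank at $M=Z_1$ for almost every $Z_1$. The level set through $(Z_1,0)$ is then locally a connected manifold of dimension at least
$$k(d+n)+\binom{s+1}2-nd-\binom{n+1}2=\binom k2-\kappa>\binom k2 .$$
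Every $\Delta$ on this manifold is admissible.

If $\Delta=0$ and $M$ is near $Z_1$, then $\Phi M$ has rank $k$ on the closed disk. Uniqueness of the Wold representation and observability give $M=Z_1Q$ with $Q$ orthogonal. Such points form a set of dimension only $\binom k2$. Hence $\Delta$ is not constant on any neighborhood of $(Z_1,0)$ in the manifold.

*Case $\kappa\ge0$ and $d<2e$.* Here $d>e$, and $\operatorname{col}(Z_1,Z_2)$ has codimension $d-e$ for almost every $Z$. Since $2(d-e)<d$, there are $v\ne0$, $\alpha$ and $\beta$ with
$$Kv=(Z_1,Z_2)\alpha,\qquad Z_0v=(Z_1,Z_2)\beta .$$
By (S.1) and observability, $\Theta\alpha=z\Theta\beta\not\equiv0$. Thus $R=\alpha\alpha'-\beta\beta'$ is nonzero, and $\Theta R\Theta^*=0$ on the circle.

For small $\tau$, let $C=I+\tau R$, partitioned conformably with $(\varepsilon_{1,t},\varepsilon_{2,t})$. Set
$$\Delta_\tau=I-C_{22}+C_{21}C_{11}^{-1}C_{12}=-\tau R_{22}+\tau^2R_{21}C_{11}^{-1}R_{12}.$$
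Since $\Theta C\Theta^*=\Theta\Theta^*$, the function (2) equals
$$(\Theta_1C_{11}+\Theta_2C_{21})\,C_{11}^{-1}\,(\Theta_1C_{11}+\Theta_2C_{21})^*,$$
so $\Delta_\tau$ is admissible.

If $\Delta_\tau$ vanished for all small $\tau$, then $R_{22}=0$ and $R_{21}=0$. This would give $\Theta_1R_{11}\Theta_1^*=0$ and hence $R=0$, a contradiction. ∎

### S.3.9 Proof of Proposition 3

The matrix $\Delta$ in Proposition 1 is now diagonal. Part (i) follows from Lemmas S.2(ii) and S.6.

For part (ii), delete columns of $\Theta_2$ until $s=\bar m+1$. Repeat the argument for the case $\kappa<0$ above with $\Delta$ diagonal. The level set has dimension at least $\binom k2+1$, so there is a continuum of small admissible diagonal matrices.

The functions $\Phi\zeta\zeta'\Phi^*$ span $\mathcal S$, and $s\le\dim\mathcal S$ because $k\ge1$. Hence the $s$ functions $\Phi\zeta_i\zeta_i'\Phi^*$ are linearly independent for almost every $Z$. Distinct diagonal matrices therefore give distinct target spectra. ∎

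### S.3.10 Proof of Corollary 1

Let $\mathcal E$ be the set of $Z$ that have a solution with $\Delta\ne0$, taking $\Delta$ diagonal in the setting of Proposition 3. By Lemma S.4 or S.6, $\mathcal E$ is null. It is also invariant under the transformations
$$Z\mapsto RZ\operatorname{diag}(R_{11}^{-1},I),\qquad R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}\text{ invertible}, \tag{S.7}$$
because replacing $P$ by $R_{11}PR_{11}'$ turns $N$ into $RNR'$.

(i) A moving average of order $q$ has the form (3) with $F$ the block shift matrix, $H=(I_n,0)$, and $(G,B)$ containing the coefficients. This pair is stable and observable.

Any pair $(F,H)$ for which $H,HF,\dots,HF^{q-1}$ stack to a nonsingular matrix is similar to one in observer canonical form. In that form $H=(I_n,0)$, and $F$ is the block shift plus $AH$ for some matrix $A$. The orbit of the moving average $Z_0$ under (S.7) therefore contains an open set.

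If the section of $\mathcal E$ at this $Z_0$ had positive measure, so would every section along the orbit. By Fubini's theorem, this contradicts the fact that $\mathcal E$ is null. Lemma S.2(ii) and Proposition 1 give the claim.

(ii) Let $\Sigma_v$ be the error covariance matrix. As in Proposition 1, a competitor makes $\operatorname{diag}(\Delta,\Sigma_v-\tilde\Sigma_v)$ admissible for the system in which the $n$ columns $(0,I_n)'$ are appended to $Z_2$.

The orbit of these columns under (S.7) is open. The argument in (i), applied to the enlarged system, shows that $\Delta=0$ and $\tilde\Sigma_v=\Sigma_v$ for almost every $Z$. ∎

### S.3.11 Proof of Corollary 2

(i) Let $v_j(z)$ be the determinant formed from the first $k+1$ rows of $\Theta_1$ and of the $j$-th column of $\Theta_2$, and let $v=(v_1,\dots,v_s)$. By the Cauchy–Binet formula, the leading principal minor of order $k+1$ of (2) is
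$$v\Delta v^*+O(\|\Delta\|^2), \tag{S.8}$$
uniformly over bounded sets of $\Theta$ and $\Delta$.

The map $\Delta\mapsto v\Delta v^*$ is injective when $v_j=1+z^{3^j}$. Indeed, the coefficient of $z^{3^i-3^j}$ is $\Delta_{ij}$ for $i\ne j$, and that of $z^{3^i}$ is $\sum_j\Delta_{ij}$. This $v$ is attained with $\Theta_1=(I_k,0)'$. The map is therefore injective for almost every polynomial $\Theta$ of degree $q\ge3^s$.

For all large $q$, almost every polynomial $\Theta$ of degree $q$ thus has four properties.

- The map $\Delta\mapsto v\Delta v^*$ is injective.
- Only $\Delta=0$ is admissible, by the proof of Corollary 1(i).
- $\Theta_1$ has rank $k$ on the closed disk, by the argument of Lemma S.1.
- The coefficients $\Theta_{2,h}$ of $\Theta_2$ satisfy $\sum_h\Theta_{2,h}'\Theta_{2,h}\succ0$.

Such polynomials are dense in $\ell^1$, and the third property is open. It remains to show that all models near such a $\Theta$ are identified.

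Suppose instead that $\Theta^{(i)}\to\Theta$ have competitors with $\Delta_i\ne0$. Then $I-\Delta_i\succ0$ and $\Theta_2^{(i)}(I-\Delta_i)\Theta_2^{(i)*}\preceq\Theta^{(i)}\Theta^{(i)*}$. Integrating traces over the circle and using the fourth property shows that $\Delta_i$ is bounded.

Every limit point of $\Delta_i$ is admissible for $\Theta$, so $\Delta_i\to0$. The minor (S.8) vanishes for each $i$. Dividing by $\|\Delta_i\|$ and passing to a subsequence gives $v\Delta_0v^*=0$ with $\|\Delta_0\|=1$. This contradicts the first property.

(ii) The set on which $\Theta_2\ne0$ and $\Theta_1$ has rank $n$ on the whole circle is open. It is also dense: approximate $\Theta_1$ by a polynomial with a nonzero minor of order $n$, and rescale $z$ slightly to move the roots of that minor off the circle.

On this set, (2) with $\Delta=\delta I$ is continuous and positive definite for all small $\delta$. It therefore has a Wold factor with $n\le k$ columns. The construction in Proposition 1(i) gives competitors with distinct target spectra. ∎

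### S.3.12 Proof of Proposition 4

At lags $h\ge1$, the covariance sequences of two $d$-state models differ by a sequence that satisfies a linear recursion of order $2d$. Equality of $\mu$ therefore implies equality of all second moments.

Let $\mathcal G$ be the group generated by changes of the state basis and by the rotations $Q_1,Q_2$, with $Q_2$ diagonal in the setting of Proposition 3. By Propositions 1–3 and minimality, there is a closed null set outside which two points of $\mathcal P$ with the same $\mu$ lie on the same $\mathcal G$-orbit. It is enough that one of the two points lies outside this set. Since $\mu$ is rational, we may enlarge the null set so that the Jacobian of $\mu$ has locally constant rank outside it.

Take $\vartheta_0$ outside this set. By the constant rank theorem, $\mu$ maps a small open neighborhood $\mathcal U\subset\mathcal P$ of $\vartheta_0$ onto a smooth manifold. On $\mathcal G\mathcal U$ we have $\gamma=\bar\gamma\circ\mu$ for a smooth function $\bar\gamma$ on that manifold.

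On the compact set $\mathcal P\setminus\mathcal G\mathcal U$, $\mu$ is bounded away from $\mu(\vartheta_0)$. Hence $\hat\vartheta_T\in\mathcal G\mathcal U$ with probability tending to one. On this event, $\mu(\hat\vartheta_T)$ is the point of $\mu(\mathcal U)$ nearest to $\hat\mu_T$ in the metric $\hat W$. Consequently,
$$T^{1/2}\big(\mu(\hat\vartheta_T)-\mu(\vartheta_0)\big)=\dot\mu(\dot\mu'W\dot\mu)^+\dot\mu'W\;T^{1/2}\big(\hat\mu_T-\mu(\vartheta_0)\big)+o_p(1).$$
The delta method applied to $\bar\gamma$ completes the proof. ∎
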